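# Exact Randomization Tests of Causal Effects Under Hidden Interference of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biclique test of Puelz, Basse, Feller and Toulis (2022) is exact under the null hypothesis that each unit's outcome is constant over a known set of assignments. One unrecorded link per unit is enough to break this guarantee. We obtain the same guarantee under much larger hypotheses. For a specified $k$, each outcome may also depend on $k$ unknown treatments or, if it has known bounds, be an unknown polynomial of degree $k$ in all treatments. For $k\ge1$, no missing outcome can be imputed. Our test resamples labels computed from the assignment. For every design and exposure mapping, we give a necessary and sufficient condition on the labels for the test to be exact with all test statistics. The case $k=0$ contains the biclique theorem. Under Bernoulli or complete randomization with bounded recorded neighborhoods, the test detects additive effects at the root-$N$ rate, provided that a positive fraction of the exposure contrasts are not themselves of degree at most $k$. For Bernoulli designs with such neighborhoods and a family of local alternatives, we also find the largest limiting power of any valid test, and attain it with a studentized statistic.

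## 1. Introduction

Experiments on interacting units are usually analyzed through an exposure mapping, which summarizes how the assignment reaches each unit. The mapping is built from a recorded network, and such records are seldom complete. Surveys cap the number of friends that a respondent may name, and street maps do not show where offenders travel.

Randomization tests are sensitive to these omissions because they work by imputation. Conditional tests restrict attention to units and assignments for which the null hypothesis determines the missing outcomes (Aronow, 2012; Athey et al., 2018; Basse et al., 2019). Puelz et al. (2022) identify these sets with bicliques of a graph, and their main theorem shows that the resulting test is exact for any design and exposure mapping. Zhong (2024) needs imputation only between pairs of assignments. Once each unit may respond to a single treatment that the analyst cannot identify, none of these methods has anything left to impute.

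In this paper, we show that exactness does not require imputation. We allow *hidden interference of order $k$*. Each outcome may depend arbitrarily on $k$ unknown treatments or, if it has known bounds, may be any polynomial of degree $k$ in all treatments. One treatment may affect any number of units. Our main device is a *resilient labeling* of a biclique, which is a family of random labels that can be informative about exposures yet are orthogonal to polynomials of low degree.

We obtain three results.

1. Resampling the labels gives a conditionally exact test for every design and exposure mapping. Resilience is also necessary if this is to hold for all statistics (Theorem 1). The theorem of Puelz et al. is the case $k=0$ with a single label.
2. When the biclique splits into independent blocks, we derive the exact distribution of a sign statistic under additive effects (Theorem 2). It does not depend on the hidden interference. For Bernoulli and completely randomized designs with bounded recorded neighborhoods, this gives root-$N$ power whenever a positive fraction of exposure contrasts have degree above $k$.
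3. Against a family of tilted alternatives, a single quantity $\Gamma_k$ limits the power of all valid tests (Theorem 3). For Bernoulli designs with bounded recorded neighborhoods and $\Gamma_k$ of order $N$, we find and attain the optimal local power (Theorem 4).

Section 2 states the hypotheses, and Section 3 introduces resilient labelings. Section 4 presents the test, and Section 5 studies power. Section 6 computes the cost of hidden interference for two common exposures, and Section 7 treats intersection hypotheses. The longer proofs are in the Appendix.

## 2. Hidden interference and problem setup

### 2.1. Setup and notation

There are $N$ units. The assignment $Z\in\{0,1\}^N$ is drawn from a known design $P$ with support $\Omega$. Potential outcomes $Y_i(z)\in\mathbb R$ are fixed, and we observe $Y_i=Y_i(Z)$. Each unit has a known exposure mapping $f_i$. For a given set $\mathcal F$ of exposures, let
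$$A_i=\{z\in\Omega: f_i(z)\in\mathcal F\}.$$
For a set $S$ of units, $z_S$ is the corresponding subvector and $z^S=\prod_{j\in S}z_j$. Let $\mathcal P_k$ be the linear span of the $z^S$ with $|S|\le k$. It contains every function of at most $k$ treatments.

### 2.2. Null hypotheses with hidden interference

Fix an integer $k\ge0$. Our first hypothesis is:

> $H_k$: for each $i$ there is a set $S_i$ with $|S_i|\le k$ such that $Y_i(z)=Y_i(z')$ whenever $z,z'\in A_i$ and $z_{S_i}=z'_{S_i}$.

The sets $S_i$ are unknown. They may overlap, and they may include recorded neighbors. Thus $H_0$ is the hypothesis $H_0^{\mathcal F}$ of Puelz et al. Rejecting $H_k$ is the stronger finding that no choice of $k$ links per unit explains how outcomes vary over the exposures in $\mathcal F$.

Our second hypothesis permits dense hidden networks. Fix a known measurable function $s:\mathbb R\to[-1,1]$, such as a rescaling of bounded outcomes.

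> $H_k^s$: for each $i$ there is $q_i\in\mathcal P_k$ such that $s(Y_i(z))=q_i(z)$ for all $z\in A_i$.

We have $H_0\Rightarrow H_k\Rightarrow H_k^s$. Already $H_1^s$ allows additive spillovers between all pairs of units, with unknown pair-specific weights.

For $k\ge1$, neither hypothesis determines any missing outcome. Indeed, if $z\ne z'$, then $S_i$ may contain a coordinate at which they differ, and $Y_i(z)$ places no restriction on $Y_i(z')$.

### 2.3. Biclique tests: A review

A *biclique* is a pair $C=(U,\mathcal Z)$ of focal units and assignments such that $\mathcal Z\subseteq A_i$ for all $i\in U$. A *biclique decomposition* is a fixed family of bicliques whose assignment sets partition $\Omega$. We allow $U$ to be empty. Conditioning on $C$ means conditioning on $Z\in\mathcal Z$.

For a statistic $t$ and a distribution $\mu$, define
$$\mathsf p(w,\xi;t,\mu)=\mu\{t>t(w)\}+\xi\,\mu\{t=t(w)\}.\tag{1}$$
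If $w\sim\mu$ and $\xi$ is an independent uniform variable on $[0,1]$, then (1) is uniform on $[0,1]$.

The biclique test reports $\mathrm{pval}=\mathsf p(Z,\xi;t(\cdot,Y_U),P(\cdot\mid C))$ for the biclique $C$ containing $Z$. Theorem 2 of Puelz et al. states that, under $H_0$,
$$\Pr(\mathrm{pval}\le\alpha\mid C)=\alpha\quad\text{for all }\alpha\in(0,1).\tag{2}$$
We have added the tie-breaking term in (1), which is needed for equality.

**Example 1 (Majority exposure).** Each of $n$ untreated focal units has three neighbors of its own. Their treatments are independent fair coins, coded as $x_{i1},x_{i2},x_{i3}\in\{-1,1\}$. The exposure $e_i$ is the majority sign, and $\mathcal F=\{-1,1\}$. Suppose that each unit copies one neighbor, say $Y_i=x_{i1}$, as $H_1$ permits. Then $\sum_iY_ie_i$ has mean $n/2$, while its reference distribution is that of a sum of $n$ fair signs. The biclique test therefore rejects with probability tending to one.

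## 3. Resilient labelings

### 3.1. Labels and resilience

**Definition 1 (Labeling).** A labeling of $C=(U,\mathcal Z)$ consists of disjoint nonempty groups $U_1,\dots,U_L\subseteq U$ and labels $W=(W_1,\dots,W_L)$. The labels take finitely many values and are drawn from a known conditional distribution given $Z$. We write $\mu_\ell$ for the distribution of $W_\ell$ given $C$.

**Definition 2 (Resilience).** A labeling is *$k$-resilient* if
$$\mathbb E\Big[Z^S\prod_{\ell\in I}g_\ell(W_\ell)\,\Big|\,C\Big]=0\tag{3}$$
for every nonempty $I\subseteq\{1,\dots,L\}$, every $S$ with $|S|\le k\sum_{\ell\in I}|U_\ell|$, and all functions $g_\ell$ with mean zero under $\mu_\ell$.

For $k=0$, this says only that the labels are independent given $C$. The condition does not involve outcomes.

### 3.2. Labels from independent blocks

Disjoint sets of units $B_1,\dots,B_L$ are *independent blocks* under a distribution of $Z$ if $Z_{B_1},\dots,Z_{B_L}$ and the vector of remaining treatments are mutually independent. With such blocks, resilience can be checked one label at a time.

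**Lemma 1.** *Let $B_1,\dots,B_L$ be independent blocks. Let $\psi_\ell$ be a function of $Z_{B_\ell}$ such that $\mathbb E[\psi_\ell Z^S]=0$ for all $S\subseteq B_\ell$ with $|S|\le k_\ell$. Let $I$ be nonempty, let $q$ have degree at most $\sum_{\ell\in I}k_\ell$, and let $h$ be any function of the treatments outside $\bigcup_{\ell\in I}B_\ell$. Then $\mathbb E[qh\prod_{\ell\in I}\psi_\ell]=0$.*

*Proof.* By linearity, take $q=Z^S$. The blocks are disjoint, so $|S\cap B_\ell|\le k_\ell$ for some $\ell\in I$. By independence, the expectation has the factor $\mathbb E[\psi_\ell Z^{S\cap B_\ell}]=0$. ∎

**Proposition 1.** *Let $B_1,\dots,B_L$ be independent blocks given $C$. Draw the labels independently given $Z$, with the conditional distribution of $W_\ell$ depending only on $Z_{B_\ell}$. Suppose that, given $C$, $W_\ell$ is independent of $Z_S$ for each $S\subseteq B_\ell$ with $|S|\le k|U_\ell|$. Then the labeling is $k$-resilient.*

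*Proof.* Put $\psi_\ell=\mathbb E[g_\ell(W_\ell)\mid Z]$. The left side of (3) equals $\mathbb E[Z^S\prod_{\ell\in I}\psi_\ell\mid C]$, and Lemma 1 applies with $k_\ell=k|U_\ell|$. ∎

**Example 1 (Majority exposure (cont.)).** Let each focal unit be a group, with label $W_i=-x_{i1}x_{i2}x_{i3}$. This label is independent of any two treatments, so the labeling is $2$-resilient. Since $e_i=(x_{i1}+x_{i2}+x_{i3}+W_i)/2$, the label still has correlation $1/2$ with the exposure.

## 4. Label-based randomization tests

### 4.1. The test and its validity

Fix a biclique decomposition. For each biclique, fix a labeling, statistics $t_1,\dots,t_L$, and a measurable combining function $G:[0,1]^L\to\mathbb R$. Below, the $\xi_\ell$ are uniform on $[0,1]$, and the $R_i$, the vector $W$ and the $\xi_\ell$ are mutually independent given $Z$.

**Procedure 1.**

1. Locate the biclique $C$ that contains $Z$, and draw its labels $W$.
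2. To test $H_k$, set $R_i=Y_i$. To test $H_k^s$, draw $R_i\in\{-1,1\}$ with mean $s(Y_i)$.
3. For each group, compute $p_\ell=\mathsf p(W_\ell,\xi_\ell;t_\ell(\cdot,R_{U_\ell}),\mu_\ell)$.
4. Report $\mathrm{pval}=\mathsf p((p_1,\dots,p_L),\xi_0;G,\mathrm{Unif}[0,1]^L)$. If there are no groups, report $\xi_0$.

**Theorem 1.** *Consider any design, exposure mappings, set $\mathcal F$, integer $k\ge0$ and biclique decomposition. Let $C$ be one of its bicliques.*

*(a) Suppose that the labeling of $C$ is $k$-resilient. Under the hypothesis being tested, $H_k$ or $H_k^s$, the variables $p_1,\dots,p_L$ are independent and uniform given $C$. Consequently,*
$$\Pr(\mathrm{pval}\le\alpha\mid C)=\alpha\quad\text{for all }\alpha\in(0,1).$$

*(b) Conversely, suppose that the test of $H_k$ satisfies this identity for all $t_1,\dots,t_L$, all $G$, and all potential outcomes obeying $H_k$. Then the labeling is $k$-resilient.*

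Take $k=0$, $L=1$, $U_1=U$, $W_1=Z$ and $G(p)=-p$. Then (3) holds automatically, Procedure 1 is the biclique test, and part (a) is (2).

The proof is in Appendix A. For $k\ge1$, the outcomes vary within the biclique, and the outcomes of other groups may together reveal a group's label. One therefore cannot argue by conditioning on outcomes. Instead, we expand each centered mixed moment of the $p_\ell$ into terms of the form (3).

### 4.2. Relation to earlier work

Later work has refined the choice of bicliques (Yanagi and Sei, 2022), applied conditional tests to the specification of exposure mappings (Hoshino and Yanagi, 2023), and replaced conditioning by pairwise imputation (Zhong, 2024; Liu et al., 2026). By Section 2.2, these methods have no imputable outcomes under $H_k$ for $k\ge1$. Unobserved or misspecified networks have mainly been studied for estimation and sensitivity analysis (Egami, 2021; Weinstein and Nevo, 2023; Sävje, 2024). We know of no earlier nontrivial exact test of $H_k$ or $H_k^s$ for $k\ge1$.

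Several ingredients are borrowed. The polynomial outcome model is that of Cortez-Rodriguez et al. (2023), who use it for estimation. Resilient functions come from cryptography (Siegenthaler, 1984; Chor et al., 1985), and their duality with $L^1$ approximation appears in Dachman-Soled et al. (2015). Lemma 1 is the degree-counting argument used for products of dual polynomials in complexity theory (e.g., O'Donnell and Servedio, 2010). The residuals of Section 5.2 extend the idea of recentering an exposure (Borusyak and Hull, 2023; Park, 2026).

Finally, Gao et al. (2026) show that no test of an exposure model has uniform power against a richer exposure model. Power must therefore be studied against restricted alternatives. Like theirs, our impossibility results use Le Cam's mixture method.

## 5. Power of label-based tests

In this section $\mathcal F=\{\mathsf a,\mathsf b\}$. The *exposure contrast* $e_i(z)$ equals $1$ if $f_i(z)=\mathsf b$, equals $-1$ if $f_i(z)=\mathsf a$, and equals $0$ otherwise.

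### 5.1. A sign test and its exact power

Suppose that, given $C$, there are independent blocks $B_i$, $i\in U$, and that on $\mathcal Z$ the contrast $e_i$ depends only on $z_{B_i}$. Let
$$\delta_i=\min_q\ \mathbb E\big[\,|e_i-q|\mid C\big],$$
where $q$ ranges over polynomials of degree at most $k$ in $z_{B_i}$. By linear programming duality, there is a function $\omega_i(z_{B_i})\in[-1,1]$ with
$$\mathbb E[\omega_iq\mid C]=0\ \text{ for all such }q,\qquad \mathbb E[\omega_ie_i\mid C]=\delta_i.$$

Draw independent labels $W_i\in\{-1,1\}$ with means $\omega_i(Z)$. They are $k$-resilient by Proposition 1. With $R_i$ drawn as for $H_k^s$, put $X_i=R_iW_i$. The *sign test* compares $\sum_{i\in U}\delta_iX_i$ with its distribution under independent fair signs. This is Procedure 1 with singleton groups and $t_i(w,y)=wy$, because $X_i=\operatorname{sign}(1/2-p_i)$ almost surely.

**Theorem 2.** *In this setting, suppose that for all $i\in U$ and $z\in\mathcal Z$,*
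$$s(Y_i(z))=q_i(z)+\tau_ie_i(z),\qquad q_i\in\mathcal P_k.\tag{4}$$
*Given $C$, the signs $X_i$ are independent with means $\tau_i\delta_i$. In particular, if all $\tau_i\ge\tau>0$ and $D=\sum_{i\in U}\delta_i^2$, then*
$$\Pr(\mathrm{pval}\le\alpha\mid C)\ge1-\exp\Big\{-\tfrac12\big(\tau\sqrt D-\sqrt{2\log(1/\alpha)}\big)_+^2\Big\}.\tag{5}$$

The $q_i$ may involve all $N$ treatments, yet they have no effect on power. The power theorem of Puelz et al. models the randomization distribution as an independent sample from a continuous law. Here independence is derived from the design, with outcomes held fixed.

### 5.2. Decompositions for standard designs

Define
$$\gamma_i=\min_{q\in\mathcal P_k}\mathbb E\big[1_{A_i}(e_i-q)^2\big],\qquad\Gamma_k=\sum_{i=1}^N\gamma_i.$$
Let $q_i^*$ be a minimizer, and let $\psi_i=1_{A_i}(e_i-q_i^*)$ be the residual. We will use the following conditions, with fixed $d\ge1$ and $\eta\in(0,1/2]$.

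- **(A1)** Each $f_i$ is defined on $\{0,1\}^N$ and depends only on the treatments in a known set $\mathcal N_i$, with $1\le|\mathcal N_i|\le d$. Each unit belongs to at most $d$ of these sets.
- **(A2)** Treatments are independent, with probabilities $\rho_j\in[\eta,1-\eta]$.

Condition (A1) restricts only the recorded network.

**Corollary 1.** *Assume (A1). Suppose that (4) holds on $A_i$ for every $i$, with $\tau_i\ge\tau$ and $0<\tau\le1$. In each case below, there are decompositions, chosen without the outcomes, for which the power of the sign test tends to one.*

*(a) Condition (A2) holds and $\tau^2\Gamma_k\to\infty$.*

*(b) The design is complete randomization with treated fraction in $[\eta,1-\eta]$, and $\tau^2N\to\infty$. Moreover, for at least $cN$ units, with $c>0$ fixed, $e_i$ agrees with no member of $\mathcal P_k$ on $\{z\in\{0,1\}^N:f_i(z)\in\mathcal F\}$.*

Theorem 2 and Corollary 1 are proved in Appendix B. The decompositions come from a greedy coloring and require no search over bicliques.

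### 5.3. Optimal power among all valid tests

Fix a distribution $Q$ with $\int s\,dQ=0$ and $\sigma^2=\int s^2dQ>0$. For $|\theta|\le1$, let $Q_\theta$ have density $1+\theta s$ with respect to $Q$, and let $Q_\theta^{-1}$ be its quantile function. The *tilted alternative* of size $\tau\in(0,1]$ sets
$$Y_i(z)=Q^{-1}_{\tau e_i(z)}(u_i),$$
where the $u_i$ are independent uniform variables, independent of $Z$. Power is averaged over the $u_i$, whereas level is still required for every fixed schedule of null outcomes. An example is a binary outcome with success probability $(1+\tau)/2$ under $\mathsf b$ and $(1-\tau)/2$ under $\mathsf a$.

Given $Z$, the randomized signs $R_i$ are independent with means $\tau\sigma^2e_i(Z)$. Hence the conclusions of Theorem 2 and Corollary 1 apply with $\tau_i=\tau\sigma^2$.

**Theorem 3.** *For any design, exposure mappings and $k$, there is $\tau_0>0$ such that every level-$\alpha$ test of $H_k$ has power at most*
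$$\alpha+\tau\sigma\sqrt{\Gamma_k}$$
*against each tilted alternative of size $\tau\le\tau_0$. Under (A1) and (A2), $\tau_0$ can be chosen to depend only on $d$ and $\eta$. Conversely, for any design, if $\Gamma_k>0$ and $\alpha\le1/2$, then some sign test has power above $\alpha$ for every $\tau\in(0,1]$.*

Thus small tilts can be detected if and only if some contrast $e_i$ differs on $A_i$ from every polynomial of degree at most $k$. Under (A1) and (A2), the exact sign test has the optimal detection rate $\Gamma_k^{-1/2}$ for $\tau\le\tau_0$.

To obtain the optimal constant as well, we use all units. Write $i\sim j$ if $\mathcal N_i\cap\mathcal N_j\ne\emptyset$, which includes $i=j$. Summing over ordered pairs, put
$$T=\frac1{\sqrt N}\sum_i s(Y_i)\psi_i(Z),\qquad V=\frac1N\sum_{i\sim j}s(Y_i)\psi_i(Z)\,s(Y_j)\psi_j(Z).\tag{6}$$

**Theorem 4.** *Fix $k,d,\eta$, $v>0$ and $\alpha\in(0,1/2)$, and let $x_\alpha=\Phi^{-1}(1-\alpha)$. There are constants $c_N\to x_\alpha$, depending only on $N$ and these parameters, for which the following hold under (A1) and (A2).*

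*(a) For every $N$, the test that rejects when $T>c_N\sqrt{\max(V,v)}$ has rejection probability at most $\alpha$ under $H_k^s$.*

*(b) Consider tilted alternatives with $Q$ and $s$ fixed, $\sigma^2\Gamma_k\ge vN$, and $\tau\sigma\sqrt{\Gamma_k}\to\lambda\in(0,\infty)$. The power of this test tends to $\Phi(\lambda-x_\alpha)$. For any sequence of level-$\alpha$ tests of $H_k$, the limit superior of the power is at most $\Phi(\lambda-x_\alpha)$.*

The proofs are in Appendix C. The variance estimate $V$ uses only the recorded network, even though one hidden hub may affect every outcome. In that case $V$ need not converge to a constant, but we show that $T$ is normal with variance $V$ given $V$ in every joint limit.

The test is valid for the larger hypothesis $H_k^s$ and optimal among tests of the smaller hypothesis $H_k$. So, in this setting, protection against dense interference of degree $k$ costs no more local power than protection against $k$ links per unit.

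The constant $c_N$ is a worst-case quantile for which we have no formula. The proof shows that using $x_\alpha$ in its place gives asymptotic level $\alpha$, uniformly over $H_k^s$.

## 6. Application to two exposure mappings

### 6.1. At least one treated neighbor

Consider an $m$-regular network in which units are treated independently with probability $\rho$. An untreated unit has exposure $\mathsf b$ if some neighbor is treated, and exposure $\mathsf a$ otherwise. This is a single-radius version of the spatial contrast of Puelz et al.

On $A_i=\{z_i=0\}$ we have $e_i=1-2\prod_j(1-z_j)$, where $j$ runs over the neighbors. Expand the product in the orthogonal functions $\prod_{j\in S}(z_j-\rho)$. The term indexed by $S$ has second moment $(1-\rho)^m\rho^{|S|}(1-\rho)^{m-|S|}$. Summing over $|S|>k$ gives
$$\frac{\Gamma_k}{\Gamma_0}=\frac{\Pr\{\mathrm{Bin}(m,\rho)>k\}}{\Pr\{\mathrm{Bin}(m,\rho)>0\}}.$$
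By Theorem 4, for $k<m$ this is the asymptotic efficiency of the best test of $H_k$ relative to the best test of $H_0$. It equals the chance that an exposed unit has more than $k$ treated neighbors. With $m=10$ and $\rho=0.2$, it is about $0.70$ for $k=1$ and $0.36$ for $k=2$.

### 6.2. Majority of many neighbors

The sign test does not need small neighborhoods. The next result is proved in Appendix D.

**Proposition 2.** *Suppose that, given $C$, block $B_i$ consists of $m$ independent fair treatments and $e_i$ is their majority sign, where $m$ is odd and $m>k\ge1$. Then $\delta_i\ge c/\sqrt k$ for a universal constant $c>0$.*

By (5), a number of such blocks of order $k/\tau^2$ suffices for any fixed power below one, uniformly over $m>k$. The condition $m>k$ cannot be dropped, since the contrast belongs to $\mathcal P_m$.

## 7. Extension to intersection hypotheses

The proof of Theorem 1(a) uses $H_k$ only through the fact that each focal outcome is a function of at most $k$ treatments on $\mathcal Z$. It therefore also covers the hypothesis that, for unknown sets with $|S_i|\le k$,
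$$Y_i(z)=Y_i(z')\quad\text{whenever }f_i(z)=f_i(z')\text{ and }z_{S_i}=z'_{S_i}.$$
One uses any decomposition in which $f_i$ is constant on $\mathcal Z$ for each $i\in U$. If $f_i$ lists the treatments of $i$ and its recorded neighbors, the hypothesis says that the recorded network captures all interference, apart from at most $k$ missing links into each unit. For $k=0$, this is the exclusion restriction studied in Section 8 of Puelz et al.

## 8. Concluding remarks

Exact randomization tests exist under hidden interference of known order, although no outcome can be imputed. If the order is unknown, one can test $H_0,H_1,\dots$ in turn and stop at the first index $\hat k$ that is not rejected. When $H_k$ is true, $\Pr(\hat k>k)\le\alpha$, so $\hat k$ is a lower confidence bound on the order.

Two questions remain open. Theorem 1 holds for all designs, but our root-$N$ guarantees rely on independent blocks, and it would be useful to have good labelings without them. We also do not know whether a test whose rejection probability equals $\alpha$ throughout $H_k$ can attain the power in Theorem 4.

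## Appendix A. Proof of Theorem 1

All probabilities are conditional on $C$. Write $U_I=\bigcup_{\ell\in I}U_\ell$.

**Part (a).** *1. Degree of the outcome probabilities.* Each $R_i$ takes finitely many values, because $\Omega$ is finite. For $i\in U$, let $\pi_{i,y}(z)=\Pr(R_i=y\mid Z=z)$, and recall that $\mathcal Z\subseteq A_i$. Under $H_k$, $\pi_{i,y}(z)=1\{Y_i(z)=y\}$ is a function of $z_{S_i}$ on $\mathcal Z$. Under $H_k^s$, it equals $(1+yq_i(z))/2$. In both cases it agrees on $\mathcal Z$ with a member of $\mathcal P_k$.

*2. Centered mixed moments.* Let $I$ be nonempty, and let $\phi_\ell$, $\ell\in I$, be bounded measurable functions on $[0,1]$ with integral zero. For each possible value $y$ of $R_{U_\ell}$, define
$$g_{\ell,y}(w)=\int_0^1\phi_\ell\big(\mathsf p(w,\xi;t_\ell(\cdot,y),\mu_\ell)\big)\,d\xi.$$
By the uniformity of (1), $g_{\ell,y}$ has mean zero under $\mu_\ell$. The $R_i$, $W$ and the $\xi_\ell$ are independent given $Z$, so
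$$\mathbb E\prod_{\ell\in I}\phi_\ell(p_\ell)=\sum_{(y_i)_{i\in U_I}}\mathbb E\Big[\prod_{i\in U_I}\pi_{i,y_i}(Z)\prod_{\ell\in I}g_{\ell,y_{U_\ell}}(W_\ell)\Big].$$
By Step 1, the first product agrees on $\mathcal Z$ with a polynomial of degree at most $k|U_I|$. Every summand therefore vanishes by (3).

*3. Independence.* For arbitrary bounded measurable $\phi_1,\dots,\phi_L$, write each as its integral plus a centered function, and expand the product. Step 2 gives $\mathbb E\prod_\ell\phi_\ell(p_\ell)=\prod_\ell\int\phi_\ell$. Hence $(p_1,\dots,p_L)$ is uniform on $[0,1]^L$, and pval is uniform by (1).

**Part (b).** Let $G$ be the indicator of a Borel set $E\subseteq[0,1]^L$ of volume $\alpha\in(0,1)$. Almost surely, $\mathrm{pval}\le\alpha$ exactly when $(p_1,\dots,p_L)\in E$. The assumption thus implies that the $p_\ell$ are independent and uniform, for all statistics and all outcomes obeying $H_k$.

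Fix $I$, $S$ and $g_\ell$ as in Definition 2. Split $S$ into possibly empty sets $S_i$, $i\in U_I$, each of size at most $k$. Put $Y_i(z)=z^{S_i}$ for these units and $Y_i(z)=0$ for the others. Then $H_k$ holds. Choose $t_\ell(w,y)=\iota_\ell(w)\prod_{i\in U_\ell}y_i$, where $\iota_\ell$ is real-valued and injective.

Condition on $(Z,W)$. If $\prod_{i\in U_\ell}Y_i=0$, then $p_\ell=\xi_\ell$. Otherwise, $p_\ell$ is uniform on an interval $J_\ell(W_\ell)$, where the intervals $J_\ell(w)$ have lengths $\mu_\ell(w)$ and partition $[0,1]$ up to endpoints. Let $\phi_\ell$ equal $g_\ell(w)$ on $J_\ell(w)$. Then $\int\phi_\ell=0$ and
$$\mathbb E[\phi_\ell(p_\ell)\mid Z,W]=g_\ell(W_\ell)\prod_{i\in U_\ell}Y_i.$$
It follows that $0=\mathbb E\prod_{\ell\in I}\phi_\ell(p_\ell)=\mathbb E[Z^S\prod_{\ell\in I}g_\ell(W_\ell)]$, which is (3). ∎

## Appendix B. Power of the sign test

### B.1. Proof of Theorem 2

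Condition on $C$. For $I\subseteq U$,
$$\mathbb E\prod_{i\in I}X_i=\mathbb E\prod_{i\in I}(q_i+\tau_ie_i)\omega_i=\sum_{J\subseteq I}\mathbb E\Big[\prod_{i\in J}q_i\omega_i\prod_{i\in I\setminus J}\tau_ie_i\omega_i\Big].$$
If $J$ is nonempty, then $\prod_{i\in J}q_i$ has degree at most $k|J|$, and the product over $I\setminus J$ does not involve the blocks indexed by $J$. That term vanishes by Lemma 1. The remaining term equals $\prod_{i\in I}\tau_i\delta_i$. These moments determine a distribution on $\{-1,1\}^U$, so the signs are independent with the stated means.

If $D=0$, then (5) is trivial. Otherwise, Hoeffding's inequality for fair signs shows that the test rejects whenever $\sum_i\delta_iX_i\ge\sqrt{2D\log(1/\alpha)}$. Under (4), the sum has independent terms and mean at least $\tau D$. A second application of Hoeffding's inequality gives (5). ∎

### B.2. Proof of Corollary 1

By (A1), each $i$ has $i\sim j$ for at most $d^2$ units $j$, including itself. Greedy coloring therefore splits the units into $d^2$ classes, within each of which the sets $\mathcal N_i$ are disjoint.

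**Part (a).** Choose a class $U_0$ with $\sum_{i\in U_0}\gamma_i\ge\Gamma_k/d^2$. Partition $\Omega$ according to the value of $U=\{i\in U_0:z\in A_i\}$, and take $U$ as the focal set. Given a cell, the sets $B_i=\mathcal N_i$, $i\in U$, are independent blocks. The distribution of $Z_{B_i}$ is its distribution given $A_i$, so $\delta_i$ is the same in every cell where $i$ is focal. Set $\delta_i=0$ if $A_i$ is empty.

Every atom of this distribution has probability at least $\eta^d$. If $q$ attains $\delta_i$, it follows that $|e_i-q|\le\eta^{-d}\delta_i$ on $A_i$. Hence $\gamma_i\le P(A_i)\eta^{-d}\delta_i^2$.

Thus $D=\sum_{i\in U_0}\delta_i^21_{A_i}(Z)$ is a sum of independent variables in $[0,1]$, with $\mathbb ED\ge\eta^d\Gamma_k/d^2$. Chernoff's bound gives $\Pr(D<\mathbb ED/2)\le e^{-\mathbb ED/8}$. So $\tau^2D\to\infty$ in probability, and (5) applies.

**Part (b).** Among the $cN$ units in the statement, choose $n=\lfloor cN/(2d^2)\rfloor$ from one class. Enlarge each of their sets $\mathcal N_i$ by $|\mathcal N_i|$ further units to form disjoint sets $B_i$. This is possible because $2dn\le N$.

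Partition $\Omega$ by the treatments outside these sets, the number treated in each set, and the $n$ indicators $1_{A_i}$. Declare $i$ focal if $z\in A_i$ and exactly half of $B_i$ is treated. The design is uniform on each cell, and each cell is a product set, so the $B_i$ are independent blocks.

We claim that $\delta_i>0$ for each focal unit. Every pattern on $\mathcal N_i$ with exposure in $\mathcal F$ occurs in the cell, with any pattern on the added units that gives the right total. Suppose that $e_i$ agreed there with a polynomial of degree at most $k$ in $z_{B_i}$. Average this polynomial over permutations of the added units. A monomial in $a$ added variables becomes $\binom ta/\binom{|\mathcal N_i|}a$, where $t=|\mathcal N_i|-\sum_{j\in\mathcal N_i}z_j$. The result is a polynomial of degree at most $k$ in $z_{\mathcal N_i}$ that agrees with $e_i$ whenever $f_i\in\mathcal F$. This contradicts the choice of $i$.

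For fixed $d$ there are finitely many configurations of a block, so these $\delta_i$ are bounded below by a positive constant.

Let $\rho$ be the treated fraction. Under independent Bernoulli($\rho$) treatments, the chosen units are focal independently, each with probability at least $\eta^{2d}$. Complete randomization is this design conditioned on its modal total, an event of probability at least $1/(N+1)$. So fewer than $n\eta^{2d}/2$ units are focal with probability at most $(N+1)e^{-n\eta^{2d}/8}\to0$. Hence $\tau^2D\to\infty$ in probability, and (5) applies. ∎

## Appendix C. Optimal power

Put $h_i=1_{A_i}q_i^*=e_i-\psi_i$. The normal equations show that $\psi_i$ is orthogonal to $\mathcal P_k$. Therefore
$$\mathbb E[h_i\psi_i]=0,\qquad \mathbb E[e_i\psi_i]=\mathbb E[\psi_i^2]=\mathbb E[e_i^2-h_i^2]=\gamma_i\le1.\tag{7}$$
Under (A1) and (A2), replacing $q_i^*$ by $\mathbb E[q_i^*\mid Z_{\mathcal N_i}]$ increases neither its degree nor the squared error. In that case we take $q_i^*$ and $\psi_i$ to depend only on $z_{\mathcal N_i}$. Each pattern on $\mathcal N_i$ has probability at least $\eta^d$, so $|\psi_i|\le M:=\eta^{-d/2}$.

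### C.1. Proof of Theorem 3

Write $q_i^*=\sum_{|S|\le k}\beta_{i,S}z^S$. Choose $\Lambda\ge1$ with $\sum_S|\beta_{i,S}|\le\Lambda$ for all $i$, and let $\tau_0=1/(2\Lambda)$.

Under (A1) and (A2), $\Lambda$ can be chosen to depend only on $d$ and $\eta$. Indeed, $|q_i^*|\le1+M$ on $A_i$. Up to relabeling, there are finitely many possible linear maps from coefficients to values on $A_i$, and each has a right inverse on its range.

Let $\tau\le\tau_0$. Independently for each unit, and independently of $Z$ and the $u_i$, draw a function $\theta_i$ as follows. With probability $\tau|\beta_{i,S}|$, set $\theta_i(z)=\operatorname{sign}(\beta_{i,S})z^S1_{A_i}(z)$. With the remaining probability, set $\theta_i=0$. Let $Y_i(z)=Q^{-1}_{\theta_i(z)}(u_i)$.

Every such schedule satisfies $H_k$. Hence a level-$\alpha$ test rejects with probability at most $\alpha$ under the resulting law $\mathbb P_0$ of the data. Since $Q_\theta$ is affine in $\theta$, the outcomes under $\mathbb P_0$ are independent given $Z$, with laws $Q_{\tau h_i(Z)}$. Under the tilted alternative $\mathbb P_1$, the laws are $Q_{\tau e_i(Z)}$.

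Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, and using $|\tau h_i|\le1/2$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_i\mathbb E\int\frac{\tau^2\psi_i^2s^2}{1+\tau h_is}\,dQ\le2\tau^2\sigma^2\Gamma_k.$$
By Pinsker's inequality, the total variation distance is at most $\tau\sigma\sqrt{\Gamma_k}$. This proves the bound.

For the converse, choose $i$ with $\gamma_i>0$. Use the biclique $(\{i\},A_i)$, with all treatments as one block, and have no focal units on the rest of $\Omega$. Then $\delta_i>0$. On $A_i$, the test rejects with probability $2\alpha$ if $X_i=1$ and with probability zero otherwise. By Theorem 2, its power is $\alpha\{1+P(A_i)\tau\sigma^2\delta_i\}>\alpha$. ∎

### C.2. Two lemmas

Both lemmas assume (A1) and (A2).

**Lemma 2.** *Let $g_i\in\mathcal P_k$ depend only on a set $J_i$ of at most $K$ treatments, with $|g_i|\le1$ on $A_i$. Define $T$ and $V$ by (6), with $g_i(Z)$ in place of $s(Y_i)$. For all integers $a,b\ge0$,*
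$$\mathbb E[T^aV^b]=\nu_a\,\mathbb E[V^{a/2+b}]+O(N^{-1/2}).$$
*Here $\nu_a$ is the $a$-th standard normal moment, the first term on the right is zero for odd $a$, and the implied constant depends only on $a,b,K,d,\eta$.*

*Proof.* Expand $N^{a/2+b}\mathbb E[T^aV^b]$ as a sum of bounded terms $\mathbb E\prod_ug_{i_u}\psi_{i_u}$. There are $a$ positions $u$ from $T^a$, and $b$ pairs of positions from $V^b$. Given a tuple $(i_u)$, join distinct positions $u,u'$ when $i_u\sim i_{u'}$. Positions from $V^b$ are never isolated, since each is joined to its partner.

Also draw an arc $u\to u'$ when $J_{i_u}\cap\mathcal N_{i_{u'}}\ne\emptyset$. Let $I$ be the set of isolated positions that cannot be reached along arcs from a non-isolated position.

Suppose that $I$ is nonempty. The sets $\mathcal N_{i_u}$, $u\in I$, are disjoint. For $u'\notin I$, the factor $\psi_{i_{u'}}$ does not involve them, by isolation. Neither does $g_{i_{u'}}$, since no arc enters $I$ from outside. Also, $\prod_{u\in I}g_{i_u}$ has degree at most $k|I|$. The term therefore vanishes by Lemma 1.

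Now count the tuples with $I$ empty. Let $c$ be the number of components of the undirected graph that have at least two positions, all from $T^a$. There are at most $c+b$ components of size at least two. Choose a root in each. Every other position is reached from a root along a forest of edges and arcs. There are boundedly many such forests. Each root has at most $N$ values, and each other position has at most $d^2+Kd$ values given its parent. So there are $O(N^{c+b})$ such tuples.

Tuples with $2c<a$ therefore contribute $O(N^{-1/2})$ after normalization. If $2c=a$, the positions from $T^a$ form pairs, each of which is a whole component. There are $\nu_a$ pairings. For a fixed pairing, drop the requirement that its pairs be joined to no other position. The added tuples have at most $a/2+b-1$ components, so there are $O(N^{a/2+b-1})$ of them. The sum for this pairing then becomes $N^{a/2+b}\mathbb E[V^{a/2+b}]$. ∎

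We use the following consequence of the main theorem of Dinur et al. (2007). For every $k$ and $\epsilon'>0$ there is $K'$ with this property: for any $n$ and any $f:\{-1,1\}^n\to[-1,1]$ of degree at most $k$, there is a set $J$ with $|J|\le K'$ such that the Fourier coefficients satisfy $\sum_{S\not\subseteq J}\hat f(S)^2\le\epsilon'$.

**Lemma 3.** *For each $\epsilon>0$ there is $K=K(\epsilon,k,d,\eta)$ with the following property. If $q\in\mathcal P_k$ and $|q|\le1$ on $A_i$, then some $g\in\mathcal P_k$ depends on at most $K$ treatments, satisfies $|g|\le1$ on $A_i$, and has $\mathbb E[1_{A_i}(q-g)^2]\le\epsilon$.*

*Proof.* Fix a pattern on $\mathcal N_i$ with exposure in $\mathcal F$. In the remaining variables, write $q=\sum_{|S|\le k}\beta_S\prod_{j\in S}(z_j-\rho_j)$. This multilinear polynomial is bounded by one at the vertices of the unit cube, and hence on the whole cube.

Substituting $z_j=\rho_j+\eta x_j$, with $x_j\in\{-1,1\}$, gives a function bounded by one whose Fourier coefficients are $\eta^{|S|}\beta_S$. The cited result, with $\epsilon'=\eta^{2k}\epsilon$, gives a set $J$ with $\sum_{S\not\subseteq J}\beta_S^2\le\epsilon$.

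Let $J^*$ be the union of $\mathcal N_i$ and these at most $2^d$ sets, and put $g=\mathbb E[q\mid Z_{J^*}]$. This preserves the degree bound and the bound on $A_i$. On each pattern, $q-g$ is the sum of the terms with $S\not\subseteq J^*$. They are orthogonal and have second moments at most $\beta_S^2$, which gives the claim. ∎

### C.3. Proof of Theorem 4

**Part (a).** We first show that, along any sequence of designs, exposure mappings, functions $s$ and outcomes satisfying (A1), (A2) and $H_k^s$, with $N\to\infty$,
$$\limsup\Pr\{T>x\sqrt{\max(V,v)}\}\le1-\Phi(x)\quad\text{for all }x>0.\tag{8}$$

*1. Approximation.* Fix $\epsilon>0$ with $\epsilon^{1/4}<x\sqrt v$. Replace each $q_i$ by the function $g_i$ of Lemma 3, and call the resulting statistics $T'$ and $V'$. If $i\not\sim j$, Lemma 1 gives $\mathbb E[(q_i-g_i)(q_j-g_j)\psi_i\psi_j]=0$. By the Cauchy–Schwarz inequality for the other pairs,
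$$\mathbb E(T-T')^2\le d^2M^2\epsilon,\qquad\mathbb E|V-V'|\le2d^2M^2\sqrt\epsilon.$$
The function $\Delta(T,V)=T-x\sqrt{\max(V,v)}$ is Lipschitz. Markov's inequality thus gives
$$\Pr\{\Delta(T,V)>0\}\le\Pr\{\Delta(T',V')\ge-\epsilon^{1/4}\}+\kappa\epsilon^{1/4},\tag{9}$$
where $\kappa$ depends only on $d,\eta,v,x$.

*2. Limits.* We have $|V'|\le d^2M^2$, and Lemma 2 bounds each moment of $T'$. So every subsequence has a further subsequence along which $(T',V')$ converges in distribution, and in all joint moments, to some $(T_\infty,V_\infty)$. By Lemma 2, $\mathbb E[T_\infty^aV_\infty^b]=\nu_a\mathbb E[V_\infty^{a/2+b}]$.

Since $V_\infty$ is bounded, polynomials are dense in $L^2$ of its law. Hence $\mathbb E[T_\infty^a\mid V_\infty]=\nu_aV_\infty^{a/2}$ almost surely, with value zero for odd $a$. The case $a=2$ gives $V_\infty\ge0$. Normal laws are determined by their moments, so $T_\infty$ is $N(0,V_\infty)$ given $V_\infty$.

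*3. Conclusion.* The event on the right of (9) implies $T'\ge(x-\epsilon^{1/4}/\sqrt v)\sqrt{\max(V',v)}$. By Step 2 and the portmanteau theorem, its probability has limit superior at most $1-\Phi(x-\epsilon^{1/4}/\sqrt v)$. Letting $\epsilon\to0$ proves (8).

Define $c_N$ as the infimum of all $x\ge x_\alpha$ for which the probability in (8) is at most $\alpha$ in every null instance with $N$ units. It is finite because $|T|\le M\sqrt N$. By right-continuity of tail probabilities, $c_N$ itself gives level $\alpha$. If $c_N>x>x_\alpha$ for infinitely many $N$, there would be a sequence of null instances contradicting (8). Hence $c_N\to x_\alpha$.

**Part (b).** Here $\tau=O(N^{-1/2})$, so the laws $\mathbb P_0,\mathbb P_1$ of Appendix C.1 are defined for large $N$. Put $s_i=s(Y_i)$ and $v_N=\sigma^2\Gamma_k/N\in[v,1]$. Under either law, the variables $(Y_i,Z_{\mathcal N_i})$ have $\sim$ as a dependency graph.

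We have $\int s\,dQ_\theta=\theta\sigma^2$ and $\int s^2dQ_\theta=\sigma^2+O(|\theta|)$. Together with (7), this gives
$$\mathbb E_0[s_i\psi_i]=0,\qquad\mathbb E_1[s_i\psi_i]=\tau\sigma^2\gamma_i.$$
Under either law, it also gives $\mathbb E[s_i^2\psi_i^2]=\sigma^2\gamma_i+O(\tau)$, and $\mathbb E[s_i\psi_is_j\psi_j]=O(\tau^2)$ for $i\ne j$. Thus $\operatorname{Var}T=v_N+o(1)$, and Chebyshev's inequality gives $V-v_N\to0$ in probability.

A sum of $N$ uniformly bounded variables, with a dependency graph of bounded degree and variance of order $N$, is asymptotically normal (Baldi and Rinott, 1989). Therefore $T/\sqrt{v_N}$ converges to $N(0,1)$ under $\mathbb P_0$ and to $N(\lambda,1)$ under $\mathbb P_1$. Since $c_N\to x_\alpha$, the power of our test tends to $\Phi(\lambda-x_\alpha)$.

For optimality, let $\mathcal L=d\mathbb P_1/d\mathbb P_0=\prod_i(1+\tau e_is_i)/(1+\tau h_is_i)$. A Taylor expansion, (7) and Chebyshev's inequality give, under both laws,
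$$\log\mathcal L=\tau\sqrt N\,T-\frac{\tau^2}2\sum_i(e_i^2-h_i^2)s_i^2+O(N\tau^3)=\lambda\frac T{\sqrt{v_N}}-\frac{\lambda^2}2+o_P(1).$$
Let $\zeta=\exp(\lambda x_\alpha-\lambda^2/2)$. Any level-$\alpha$ test $\phi$ of $H_k$ has $\mathbb E_0\phi\le\alpha$, so
$$\mathbb E_1\phi\le\zeta\alpha+\mathbb P_1(\mathcal L>\zeta)-\zeta\,\mathbb P_0(\mathcal L>\zeta)\longrightarrow\Phi(\lambda-x_\alpha).\qquad∎$$

## Appendix D. Proof of Proposition 2

Code treatments as signs. For odd $r$, the correlation between the majority of $r$ fair signs and their product has absolute value $2^{1-r}\binom{r-1}{(r-1)/2}\ge(2r)^{-1/2}$ (O'Donnell, 2014, Theorem 5.19). If $r>k$, the product is orthogonal to every polynomial $q$ of degree at most $k$. Hence
$$\mathbb E|\mathrm{Maj}_r-q|\ge(2r)^{-1/2}.\tag{10}$$

Let $r\le3k$ be the smallest odd integer above $k$. If $m<16r$, apply (10) with $m$ in place of $r$. Otherwise, let $t$ be the largest odd integer not exceeding $\sqrt{m/(16r)}$. Then $t\ge\sqrt{m/r}/12$ and $(r+1)t\le m$.

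Construct a random vector of $m$ signs as follows. Draw fair signs $x_1,\dots,x_r$ and make $t$ copies of each. Independently, draw $u$ uniformly from the $t$ even integers in $(-t,t)$, and append $m-rt$ signs with sum $u$. Then permute the coordinates uniformly at random.

If $j=\sum_ax_a$, the sum of the vector is $y=tj+u$. This sum determines $(j,u)$, has the sign of $j$, and satisfies $y^2/m\le4t^2j^2/m\le j^2/(4r)$.

Let $b_n(j)$ be the probability that $n$ fair signs sum to $j$. By Stirling's formula, there are universal constants $\kappa_1,\kappa_2>0$ such that, on the support of $b_n$,
$$\kappa_1n^{-1/2}e^{-j^2/n}\le b_n(j)\le\kappa_2n^{-1/2}e^{-j^2/(4n)}.$$
The constructed vector therefore has sum $y$ with probability $b_r(j)/t\le\kappa_3b_m(y)$, where $\kappa_3=12\kappa_2/\kappa_1$. It is uniform given its sum, so its density with respect to the uniform distribution is at most $\kappa_3$.

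Given $u$ and the permutation, $\mathrm{Maj}_m$ becomes $\mathrm{Maj}_r(x)$, and any polynomial of degree at most $k$ becomes a polynomial of degree at most $k$ in $x$. By (10), $\delta_i\ge\kappa_3^{-1}(2r)^{-1/2}\ge\kappa_3^{-1}(6k)^{-1/2}$. ∎
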